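\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{C^{1,1}_{\mathrm{loc}}}

\begin{document}

\title[Inf-convolution of convex functions without minimizers]{Regularization of convex functions on Riemannian manifolds by inf-convolution: a proof without minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Azagra and Ferrera that inf-convolution with the squared distance turns convex functions into $C^1$ convex functions on Riemannian manifolds with convex distance, of finite or infinite dimension. Smoothness is obtained by adding up three copies of one elementary inequality. The argument needs no minimizers, subdifferential calculus or parallel transport, and it shows that the derivative is locally Lipschitz.
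\end{abstract}

\maketitle

\section{Introduction and main results}

Convex functions that come from geometry are seldom smooth. Distances to convex sets and Busemann functions are typical examples, and since the work of Cheeger and Gromoll \cite{CG} there has been good reason to look for smooth substitutes that remain convex. (A function on a Riemannian manifold, or on an open subset of one, is \emph{convex} if it is convex along every geodesic segment in that set.) Partitions of unity destroy convexity. Mollifiers, as studied by Greene and Wu \cite{GW}, preserve it only approximately and require finite dimension. Azagra and Ferrera \cite{AF} showed that in nonpositive curvature one can use instead the inf-convolution
$$
f_\lambda(x)=\inf_{y\in M}F_\lambda(x,y),\qquad F_\lambda(x,y)=f(y)+\frac{1}{2\lambda}d(x,y)^2,\qquad \lambda>0.
$$
The purpose of this note is to give a simpler proof of their theorem.

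Convexity of $f_\lambda$ is the easy half. Let us review three ways in which the other half, smoothness, has been approached.

The proof in \cite{AF} finds a point where the infimum is attained, and from it a supergradient of $f_\lambda$. A subgradient is supplied by \cite[Theorem 5.3]{AFL}, and the two together give differentiability. Continuity of the derivative is the subject of a further lemma, based on parallel transport. In finite dimension the minimizer comes from compactness. In infinite dimension the proof calls on a theorem of proximal calculus \cite[Theorem 14]{AF1}, which rests on the convergence of minimizing sequences.

On Cartan--Hadamard manifolds one may work with the proximal map, which sends $x$ to the unique minimizer of $F_\lambda(x,\cdot)$; see \cite{Bacak, GS, MRP}. This gives a formula for the gradient. It relies on completeness and on the global strong convexity of $d(x,\cdot)^2$, neither of which is assumed in the general theorem.

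Finally, following Lasry and Lions \cite{LL}, one may prove that $f_\lambda$ is both semiconcave and semiconvex, and then that such functions are $C^{1,1}$. In finite dimension this is a familiar method; see \cite{KL} for the case of distance functions. In arbitrary dimension it is developed in \cite{AF2}. There semiconcavity is obtained for bounded curvature and positive injectivity and convexity radii, and the passage to $C^{1,1}$ uses second order estimates comparing parallel transport with the differential of the exponential map.

Our proof is a reduction of the third method to two short steps. First, in a chart, the triangle inequality gives vectors $p_x$ with
$$
f_\lambda(x')-f_\lambda(x)\le\langle p_x,x'-x\rangle+C|x'-x|^2 .
$$
They are weak limits, so it does not matter whether the infimum is attained. Second, three copies of this inequality add up to a bound for a second difference of $f_\lambda$ along a geodesic. That difference is nonnegative, and this forces $x\mapsto p_x$ to be Lipschitz, whence it is the derivative. Thus one computation replaces the existence of subgradients, the differentiability criterion and the continuity lemma, and there is no separate infinite-dimensional case. The result (Theorem \ref{main} below) is the following.

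\smallskip

{\em Suppose that any two points of $M$ are joined by a minimizing geodesic, and let $f:M\to\R\cup\{+\infty\}$ be convex, lower semicontinuous and not identically $+\infty$.
\begin{enumerate}
\item If $f$ is bounded on bounded sets and $d^2$ is uniformly locally convex on bounded sets near the diagonal (Definition \ref{ulc}), then on each bounded open set $f_\lambda$ is convex and $\Cl$ for all small $\lambda$.
\item If $d^2$ is convex on $M\times M$, then $f_\lambda$ is convex and $\Cl$ on $M$ for all $\lambda>0$.
\end{enumerate}}

\smallskip

Here $\Cl$ means Fr\'echet differentiable, with a derivative that is locally Lipschitz in charts. The statement contains \cite[Theorem 12]{AF}, where convexity is required of $d$ (which implies that of $d^2$) and the conclusion is $C^1$.

The ingredients have a history. Lemma \ref{loc} and Proposition \ref{convex} are condensed forms of arguments in \cite{AF}. Replacing a far point by a near one on a path leading to it is Calabi's device \cite{Calabi}. It appears in \cite{McCann} and \cite{AF1}, and it is used to get semiconcavity without global curvature bounds in \cite{FG} and \cite[\S 2.5]{KL}. The sum of three inequalities is modelled on Fathi's proof that semiconcave and semiconvex functions on a Hilbert space are $C^{1,1}$; see \cite[Lemma 6]{Bernard}. Geodesic midpoints are compared with midpoints in a chart in \cite[Lemma 3.1]{KL}. Our contribution is the arrangement in which only almost minimizers and a one-sided estimate are needed.

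Section 2 contains the elementary properties of $f_\lambda$, and Section 3 the proof of the theorem. In Section 4 we recover the two main corollaries of \cite{AF} on manifolds of nonpositive curvature, and Section 5 gives an application and two examples. No result of \cite{AF} is assumed.

\section{General properties of the inf-convolution}

Throughout, $M$ is a connected smooth Riemannian manifold without boundary, modelled on a Hilbert space $H$ of finite or infinite dimension, and not necessarily complete. We write $B(x,r)$ for the open balls of its distance $d$. We fix $f:M\to\R\cup\{+\infty\}$ and a point $a$ with $f(a)<+\infty$.

\begin{lem}\label{minor}
Suppose that $f$ is convex and lower semicontinuous, and that any two points of $M$ are joined by a minimizing geodesic. Then there is $c>0$ such that
\begin{equation}\label{lower}
f(y)\ge -c\,(1+d(a,y))\qquad\text{for all } y\in M.
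\end{equation}
\end{lem}

\begin{proof}
Choose $\delta>0$ with $f(y)\ge f(a)-1$ whenever $d(a,y)\le\delta$. If $\ell=d(a,y)>\delta$, convexity along a minimizing geodesic from $a$ to $y$ gives
$$
f(a)-1\le(1-\delta/\ell)f(a)+(\delta/\ell)f(y),
$$
that is, $f(y)\ge f(a)-\ell/\delta$. So $f\ge f(a)-1-d(a,\cdot)/\delta$ everywhere.
\end{proof}

Call $y$ an \emph{almost minimizer for $x$} if $F_\lambda(x,y)<f_\lambda(x)+1$. For $B\subset M$, let $R_\lambda(B)$ be the supremum of $d(x,y)$ over all $x\in B$ and all almost minimizers $y$ for $x$.

\begin{lem}[Localization]\label{loc}
Assume \eqref{lower} and let $B$ be bounded. Then $f_\lambda$ is real-valued and $R_\lambda(B)<\infty$ for every $\lambda>0$. If $f$ is bounded above on $B$, then $R_\lambda(B)\to0$ as $\lambda\to0$.
\end{lem}

\begin{proof}
From \eqref{lower}, the triangle inequality and $cs\le s^2/(4\lambda)+c^2\lambda$ we get
$$
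F_\lambda(x,y)\ge\frac{d(x,y)^2}{4\lambda}-c^2\lambda-c\,(1+d(a,x)).
$$
Hence $f_\lambda(x)>-\infty$, and every almost minimizer $y$ for $x$ satisfies
$$
d(x,y)^2\le4\lambda\big(f_\lambda(x)+1+c^2\lambda+c\,(1+d(a,x))\big).
$$
Now use $f_\lambda(x)\le F_\lambda(x,a)$ for the first assertion and $f_\lambda(x)\le f(x)$ for the second.
\end{proof}

The next proposition plays no part in the proof of the theorem. It is needed only for the corollaries in Section 4.

\begin{prop}\label{general}
Let $f$ be lower semicontinuous and satisfy \eqref{lower}. Then:
\begin{enumerate}
\item $f_\lambda\le f$, and the two functions have the same infimum and minimizers.
\item Every isometry of $M$ onto itself that preserves $f$ preserves $f_\lambda$.
\item If $f$ is uniformly continuous on bounded sets, then $f_\lambda\to f$ uniformly on bounded sets as $\lambda\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
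(1) Clearly $\inf f\le f_\lambda\le f$, so the infima agree and minimizers of $f$ minimize $f_\lambda$. If $f_\lambda(x)=\inf f$, take $y_n$ with $F_\lambda(x,y_n)\to\inf f$. Then $y_n\to x$ and $f(y_n)\to\inf f$, so $f(x)=\inf f$ by lower semicontinuity.

(2) For such an isometry $T$ we have $F_\lambda(Tx,Ty)=F_\lambda(x,y)$.

(3) Let $B=B(a,r)$. Each point of $B$ is reached from $a$ by $N$ steps inside $B$ of length less than $r/N$, for any $N$. So $f$ is bounded on $B$, and $R_\lambda(B)\to0$. It remains to note that, for $x\in B$,
\[
0\le f(x)-f_\lambda(x)\le\sup\{f(x)-f(y): d(x,y)\le R_\lambda(B)\}.\qedhere
\]
\end{proof}

\section{Convexity and smoothness of the regularizations}

We begin with convexity. The following is the condition of \cite{AF}, with $d^2$ in place of $d$. Of a convex set we use only that any two of its points are joined by a geodesic inside it.

\begin{defn}\label{ulc}
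The function $d^2$ is \emph{uniformly locally convex on bounded sets near the diagonal} if each bounded $B\subset M$ admits an $r>0$ with this property: whenever $x\in B$, the ball $D=B(x,r)$ is convex and $d^2$ is convex on $D\times D$.
\end{defn}

\begin{prop}\label{convex}
Let $f$ be convex and satisfy \eqref{lower}.
\begin{enumerate}
\item If $d^2$ is as in Definition \ref{ulc} and $f$ is bounded above on the bounded open set $B$, then $f_\lambda$ is convex on $B$ for all small $\lambda$.
\item If $d^2$ is convex on $M\times M$ and any two points of $M$ are joined by a geodesic, then $f_\lambda$ is convex on $M$ for all $\lambda>0$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $D$ is convex and $d^2$ is convex on $D\times D$, so that $F_\lambda$ is convex there too. Let $\gamma:[0,1]\to D$ be a geodesic and let $y_0,y_1\in D$. Join $y_0$ to $y_1$ by a geodesic $\sigma:[0,1]\to D$. Since $(\gamma,\sigma)$ is a geodesic of $D\times D$, for $0<t<1$ we have
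\begin{equation}\label{joint}
f_\lambda(\gamma(t))\le F_\lambda(\gamma(t),\sigma(t))\le(1-t)F_\lambda(\gamma(0),y_0)+tF_\lambda(\gamma(1),y_1).
\end{equation}
For (2), put $D=M$ and take the infimum over $y_0,y_1$.

For (1), let $r$ be given by Definition \ref{ulc}. By Lemma \ref{loc}, $R_\lambda(B)<r/2$ for all small $\lambda$. If $\gamma$ lies in $B$ and has length less than $r/2$, then $D=B(\gamma(0),r)$ contains $\gamma$ and all almost minimizers for its two endpoints. Taking the infimum in \eqref{joint} gives the convexity inequality for $f_\lambda$ along $\gamma$. So $f_\lambda$ is locally convex, hence convex, along each geodesic in $B$.
\end{proof}

We turn to smoothness. Only two textbook facts about $M$ will be used, both valid in any dimension (see \cite[Chapter VIII]{Lang} or \cite[Chapter 1]{Kl}):
\begin{itemize}
\item[(a)] $d^2$ is smooth on a neighborhood of the diagonal of $M\times M$;
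\item[(b)] $\exp$ is defined and smooth on a neighborhood of the zero section of $TM$, with $\exp_x0=x$ and $D\exp_x(0)=\mathrm{id}$.
\end{itemize}
We identify the domain of a chart with an open subset of $H$, and its tangent spaces with $H$. The symbols $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $\nabla$ refer to the Hilbert space $H$.

\begin{lem}\label{upper}
Assume \eqref{lower}, let $\lambda>0$ and put $u=f_\lambda$. Every $x_0\in M$ has an open neighborhood $V$, contained in a chart, for which there are a constant $C$ and vectors $p_x\in H$ $(x\in V)$ such that
\begin{equation}\label{key}
|p_x|\le C,\qquad u(x')-u(x)\le\langle p_x,x'-x\rangle+C|x'-x|^2\qquad(x,x'\in V).
\end{equation}
\end{lem}

\begin{proof}
Take a chart around $x_0$. By (a) and continuity, there is an open ball $W$ of $H$, centered at $x_0$, such that the first and second derivatives of $d^2$ are bounded by some $A$ on $W\times W$. Choose $\delta>0$ with $B(x_0,2\delta)\subset W$ and put $V=B(x_0,\delta)$. By Lemma \ref{loc} we can fix $R>\max\{\delta,R_\lambda(V)\}$. Set $t=\delta/R\in(0,1)$ and $C=A/(2t\lambda)$.

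Let $x\in V$ and $0<\varepsilon<1$. There are a point $y$ and a path from $x$ to $y$, of length $\ell<R$, such that
$$
f(y)+\frac{\ell^2}{2\lambda}<u(x)+\varepsilon.
$$
Let $z$ be the point of this path at arc length $t\ell$ from $x$. Then $d(x,z)\le t\ell<\delta$, so $z\in W$. For $x'\in V$, the triangle inequality and the convexity of $s\mapsto s^2$ give
\begin{align*}
d(x',y)^2\le\big(d(x',z)+(1-t)\ell\big)^2&\le\frac{d(x',z)^2}{t}+(1-t)\ell^2\\
&\le\ell^2+\frac{d(x',z)^2-d(x,z)^2}{t}.
\end{align*}
The first two derivatives of $\varphi=d(\cdot,z)^2/(2t\lambda)$ are bounded by $C$ on $W$. Since $u(x')\le F_\lambda(x',y)$, the preceding inequalities and Taylor's formula yield
$$
u(x')-u(x)\le\varepsilon+\varphi(x')-\varphi(x)\le\varepsilon+\langle\nabla\varphi(x),x'-x\rangle+C|x'-x|^2 .
$$
The vector $\nabla\varphi(x)$ depends on $\varepsilon$ but not on $x'$, and its norm is at most $C$. Take for $p_x$ a weak limit of these vectors along a sequence $\varepsilon\to0$.
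\end{proof}

\begin{lem}\label{three}
Let $V\subset M$ be an open subset of a chart, and let $u:V\to\R$ be convex along the geodesics of $M$ lying in $V$. If $u$ satisfies \eqref{key}, then $u$ is $\Cl$ on $V$.
\end{lem}

\begin{proof}
Fix $x_0\in V$. By (b) and Taylor's formula there is $\eta>0$ such that
$$
\exp_xh\in V\quad\text{and}\quad\exp_xh=x+h+O(|h|^2)\qquad\text{for } |x-x_0|<\eta,\ |h|<4\eta.
$$
Here and below, the constants in $O(\cdot)$ are independent of the variable points and vectors. Let $x\neq x'$ satisfy $|x-x_0|,|x'-x_0|<\eta$, let $e\in H$ be a unit vector, and put
$$
\rho=|x'-x|,\qquad h=x'-x+\rho e,\qquad x_\pm=\exp_x(\pm h).
$$
Note that $|h|\le2\rho<4\eta$. We have $x_+-x'=\rho e+O(\rho^2)$ and $x_--x=-h+O(\rho^2)$, so \eqref{key} gives
\begin{align*}
u(x_+)-u(x')&\le\langle p_{x'},\rho e\rangle+O(\rho^2),\\
u(x')-u(x)&\le\langle p_x,h-\rho e\rangle+O(\rho^2),\\
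u(x_-)-u(x)&\le\langle p_x,-h\rangle+O(\rho^2).
\end{align*}
Add these, and use convexity along the geodesic $s\mapsto\exp_x(sh)$, $|s|\le1$:
$$
0\le u(x_+)+u(x_-)-2u(x)\le\rho\,\langle p_{x'}-p_x,e\rangle+O(\rho^2).
$$
As $e$ is arbitrary, $|p_{x'}-p_x|=O(\rho)$. Finally, \eqref{key} applied in both directions gives
$$
\langle p_{x'}-p_x,x'-x\rangle-C\rho^2\le u(x')-u(x)-\langle p_x,x'-x\rangle\le C\rho^2 .
$$
Both bounds are $O(\rho^2)$. Thus, near $x_0$, the function $u$ is Fr\'echet differentiable and $\nabla u(x)=p_x$ is Lipschitz.
\end{proof}

\begin{thm}\label{main}
Suppose that any two points of $M$ are joined by a minimizing geodesic, and let $f:M\to\R\cup\{+\infty\}$ be convex, lower semicontinuous and not identically $+\infty$.
\begin{enumerate}
\item If $f$ is bounded on bounded sets and $d^2$ is uniformly locally convex on bounded sets near the diagonal, then each bounded open set $B$ admits a $\lambda_0>0$ such that $f_\lambda$ is convex and $\Cl$ on $B$ whenever $0<\lambda<\lambda_0$.
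\item If $d^2$ is convex on $M\times M$, then $f_\lambda$ is convex and $\Cl$ on $M$ for all $\lambda>0$.
\end{enumerate}
In particular, the same holds if the convexity hypotheses are made on $d$.
\end{thm}

\begin{proof}
Lemma \ref{minor} gives \eqref{lower}, and Proposition \ref{convex} gives convexity. By Lemmas \ref{upper} and \ref{three}, $f_\lambda$ is $\Cl$ on every open set on which it is convex. The last assertion holds because the square of a nonnegative convex function is convex.
\end{proof}

\begin{rem}
As in \cite{AF}, the hypothesis on minimizing geodesics can be dropped if $M$ is complete and $f$ is continuous. It was used only to join $a$ to $y$ in Lemma \ref{minor}, and $y_0$ to $y_1$ in \eqref{joint} when $D=M$. By Ekeland's theorem \cite{Ek}, in a complete connected Riemannian manifold the points joined to a given point by a minimizing geodesic are dense. So \eqref{lower} and \eqref{joint} hold for dense sets of $y$ and $y_1$, and by continuity for all of them.
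\end{rem}

\section{When is the squared distance convex?}

Curvature enters only through the following classical computation.

\begin{lem}\label{second}
Let $M$ have sectional curvature $K\le0$. Let $D\subset M$ be an open set in which any two points are joined by a geodesic that is minimizing in $M$ and depends smoothly on its endpoints. Then $d^2$ is convex on $D\times D$.
\end{lem}

\begin{proof}
Given geodesics $\gamma,\sigma$ in $D$, let $s\mapsto\alpha(s,t)$, $0\le s\le1$, be the geodesic from $\gamma(t)$ to $\sigma(t)$. Put $T=\partial_s\alpha$ and $J=\partial_t\alpha$, so that $d(\gamma(t),\sigma(t))^2=\int_0^1\|T\|^2\,ds$. The boundary terms in the second variation of energy vanish because $\gamma$ and $\sigma$ are geodesics. Hence
\[
\frac{d^2}{dt^2}\,d(\gamma(t),\sigma(t))^2=2\int_0^1\big(\|D_sJ\|^2-K(T,J)\,\|T\wedge J\|^2\big)\,ds\ge0.\qedhere
\]
\end{proof}

We can now deduce \cite[Corollaries 17 and 18]{AF}, with $\Cl$ in place of $C^1$.

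\begin{cor}
Let $M$ be complete and finite-dimensional with $K\le0$, let $f:M\to\R$ be convex, and let $U$ be bounded and open. Then $f_\lambda$ is convex and $\Cl$ on $U$ for all small $\lambda$, and $f_\lambda\to f$ uniformly on $\overline U$ as $\lambda\to0$. For every $\lambda>0$ we have $f_\lambda\le f$, and $f_\lambda$ retains the infimum, the minimizers and the symmetries of $f$.
\end{cor}

\begin{proof}
By the Hopf--Rinow theorem, minimizing geodesics exist and closed bounded sets are compact. A real-valued convex function on a finite-dimensional manifold is continuous \cite{Bangert}, so $f$ is bounded and uniformly continuous on bounded sets. The convexity and injectivity radii have positive lower bounds on compact sets (see \cite{Sakai}). So for each bounded $B$ there is $r>0$ such that the balls $B(x,r)$, $x\in B$, are convex and satisfy the hypothesis of Lemma \ref{second}. Apply Theorem \ref{main}(1) and Proposition \ref{general}.
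\end{proof}

\begin{cor}\label{CH}
Let $M$ be a Cartan--Hadamard manifold (complete, simply connected, $K\le0$) of finite or infinite dimension. Let $f:M\to\R\cup\{+\infty\}$ be convex, lower semicontinuous and not identically $+\infty$. Then $f_\lambda$ is convex and $\Cl$ on $M$ for every $\lambda>0$, and all the conclusions of Proposition \ref{general} hold.
\end{cor}

\begin{proof}
By the Cartan--Hadamard theorem, which holds in any dimension \cite[Chapter IX, \S3]{Lang}, the map $(x,v)\mapsto(x,\exp_xv)$ is a diffeomorphism of $TM$ onto $M\times M$, and all geodesics are minimizing. So Lemma \ref{second} applies with $D=M$. Now use Theorem \ref{main}(2) and Proposition \ref{general}.
\end{proof}

\section{An application and two examples}

The results of \cite{AF} on convex sets follow as they do there.

\begin{cor}
Let $S$ be a nonempty closed convex subset of a Cartan--Hadamard manifold $M$. Then $d(\cdot,S)^2$ is convex and $\Cl$ on $M$, and $d(\cdot,S)$ is $\Cl$ on $M\setminus S$. For each $r>0$, the set $\{x: d(x,S)\le r\}$ is a closed convex neighborhood of $S$ with $C^1$ boundary.
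\end{cor}

\begin{proof}
If $f=0$ on $S$ and $f=+\infty$ elsewhere, then $f_{1/2}=d(\cdot,S)^2$, and Corollary \ref{CH} applies. Critical points of this convex function are minimizers, so they lie in $S$. Hence $r^2$ is a regular value.
\end{proof}

The first example below shows that minimizers need not exist under the hypotheses of Theorem \ref{main}. The second shows that the conclusion cannot be raised to $C^2$.

\begin{ex}
Let $M=(0,1)$ with the usual metric, and let $f(y)=y$. Theorem \ref{main}(2) applies. For $x\le\lambda$, however, $F_\lambda(x,\cdot)$ is strictly increasing on $M$, so its infimum is not attained.
\end{ex}

\begin{ex}
For $M=\R$ and $S=(-\infty,0]$, the function $f_{1/2}(x)=\max\{x,0\}^2$ of the last proof is not twice differentiable at $0$.
\end{ex}

\end{document}
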